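\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Set}[2]{\left\{#1 \mid #2\right\}}
\newcommand{\vgt}{\vartriangleright}
\newcommand{\nin}{\mathrm{in}}
\newcommand{\nout}{\mathrm{out}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Termination of Branching Real Linear Loops\\ Is Robustly Undecidable}
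\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider universal termination of deterministic loops over the reals with finitely many branches, each consisting of a polyhedral guard and a linear or affine update.
For one branch, Neumann and Tembo gave sound algorithms that halt on all robust instances and almost everywhere.
We show that, for a certain fixed dimension and number of branches, neither guarantee is attainable.
From a Turing machine we compute an open ball in the space of all coefficients such that every loop in the ball terminates if the machine halts, and none does otherwise.
It follows that every sound partial algorithm diverges on an entire ball of robust instances.
\end{abstract}

\section{Introduction}

Branching marks the limit of decidability for termination of linear programs over the reals.
Termination of a single linear update under a polyhedral guard is decidable \cite{Tiwari}, and this has recently been extended to arbitrary single-path linear constraint loops \cite{KOW,ZZG}.
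With several branches the problem is undecidable \cite{BBKPT,Tiwari}.

The undecidability proofs rely on exact identities between coefficients: one branch must undo precisely what another has done.
The slightest perturbation destroys these identities.
One may therefore hope that undecidability is confined to fragile instances, and disappears when the coefficients are real numbers known through approximations (cf.~\cite[Section 1]{Neumann25}).
Neumann and Tembo \cite{NT} study loops with one branch in this model.
They decide all instances whose answer is stable under perturbation, and prove that almost every instance is of this kind.
We ask whether this approach extends to branching loops, where exact methods are unavailable, and prove that it does not.

For $B \in \R^{r \times n}$ let $P(B) = \Set{x \in \R^n}{Bx \vgt 0}$, where $\vgt$ is strict inequality in every component.
An instance of the \emph{Branching Linear Escape Problem} of \emph{shape} $(n,k,r)$ is a list $(A_i,B_i)_{i=1}^k$ with $A_i \in \R^{n \times n}$ and $B_i \in \R^{r \times n}$.
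It describes the loop that may pass from $x$ to $A_i x$ whenever $x \in P(B_i)$.
The instance is \emph{trapped} if this loop has an infinite run, and \emph{escaping} otherwise.
It is \emph{deterministic} if the sets $P(B_i)$ are pairwise disjoint.
The case $k = 1$ is the Linear Universal Escape Problem of \cite{NT}.

The distance between two instances of the same shape is the largest difference between corresponding coefficients.
Thus every coefficient, zero or not, may be perturbed independently.
An instance is \emph{robust} if the answer is constant on a neighbourhood of it.
Algorithms receive a real instance through a \emph{name}: a sequence of open rational boxes that contain it and whose diameters tend to zero.
A partial algorithm is \emph{sound} if it never returns a wrong answer.
A problem is \emph{maximally partially decidable} \cite{Neumann21} if some sound algorithm halts on all robust instances.

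Our main result reduces the halting problem to instances that are robust, with a known radius of robustness:

\begin{theorem}\label{thm:linear}
There exist a shape $(n,k,r)$ and an algorithm which, given a Turing machine $M$, computes a rational instance $\mathcal{I}_M$ of the Branching Linear Escape Problem of this shape and a rational number $\delta_M > 0$ with the following property.
Every real instance at distance less than $\delta_M$ from $\mathcal{I}_M$ is deterministic, and it is escaping if and only if $M$ halts on the empty input.
\end{theorem}

In the \emph{Branching Affine Escape Problem}, the $i^{\text{th}}$ branch has a guard $B_i x \vgt \eta_i$ and an update $x \mapsto A_i x + b_i$.
As observed in \cite{NT}, a robust linear instance need not be robust as an affine instance, so this problem requires a separate statement.

\begin{theorem}\label{thm:affine}
Theorem \ref{thm:linear} also holds for the Branching Affine Escape Problem, with the same shape.
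\end{theorem}

These theorems exclude much weaker guarantees than maximal partial decidability.
Call an open ball of instances \emph{trapped} if all its members are deterministic and trapped.

\begin{theorem}\label{thm:halting sets}
Consider either problem, restricted to the shape of Theorem \ref{thm:linear}.
\begin{enumerate}
\item For every sound partial algorithm there is a trapped ball on which it never halts. In particular, the problem is not maximally partially decidable.
\item No algorithm, sound or not, returns the correct answer on all names of a dense set of instances. In particular, none does so for Lebesgue-almost every instance.
\item Every computably enumerable set of trapped rational instances is disjoint from some trapped ball.
\end{enumerate}
\end{theorem}

The third item applies to any effectively checkable kind of non-termination certificate.
For example, by Tarski's theorem, there is a trapped ball in which no rational instance has a non-empty semi-algebraic recurrent set.

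Earlier results suggest the opposite outcome.
If fresh noise may be added in every step, robustness makes reachability decidable for large classes of bounded systems \cite{Franzle,AB}.
If perturbations range over all continuous maps, escape of a given point is maximally partially decidable, with a dense halting set \cite{Neumann25}.
In the logistic family, universal computation in the sense of Rojas and Yampolsky occurs only on a null set of parameters \cite{RY}.
The closest negative results we know concern other kinds of perturbation.
Henzinger and Raskin \cite{HR} perturb the trajectories of hybrid automata and keep their coefficients exact.
Gra\c{c}a, Campagnolo, and Buescu \cite{GCB} simulate Turing machines on an unbounded domain despite bounded additive errors.
In our setting the errors are proportional to the state, so large numbers offer no protection.

The proof exploits the fact that a perturbed coefficient is the same in every iteration.
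Its effect can hence be cancelled to first order by using the same branch in many coordinate systems.
We construct a loop which, when perturbed by $\varepsilon$, simulates a loop of the same kind perturbed by roughly $\varepsilon^2$.
That loop simulates a third, and so on, and each level inspects a longer part of the computation of $M$.
Enforcing a computation through such a hierarchy is an idea of G\'acs \cite{Gacs} and of Durand, Romashchenko, and Shen \cite{DRS}.
Cancelling systematic errors by averaging over conjugates, and iterating this, comes from quantum control \cite{VK,KLV}.
There, an external controller schedules the operations.
A loop has no external controller, and the main difficulty is that the branches which schedule the correction must be corrected as well.

We make no attempt to minimise the shape, and the radius $\delta_M$ is extremely small.
We do not determine whether the non-robust instances have measure zero.

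Section \ref{sec:prelim} introduces flowcharts and simulations.
Section \ref{sec:reduction} derives Theorem \ref{thm:linear} from two propositions on simulations.
Section \ref{sec:lemmas} contains three lemmas on matrices, and Section \ref{sec:interpreter} constructs an interpreter.
The two propositions are proved in Sections \ref{sec:correction} and \ref{sec:script}.
Theorems \ref{thm:affine} and \ref{thm:halting sets} follow in Sections \ref{sec:affine} and \ref{sec:halting sets}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cones and Matrices}

The dimension $n \geq 12$ is a constant that will be fixed in Section \ref{sec:interpreter}.
Coordinates are written $x_0,\dots,x_{n-1}$, and we use the maximum norm.
Put
\[
m = n!, \qquad R = \Z[1/m], \qquad \Gamma = \GL_n(R), \qquad \zeta = \operatorname{diag}(1, 1/m, \dots, 1/m).
\]
Let $X_{ij}$ denote the matrix units, and let $u_{ij} = I + X_{ij}$ for $i \neq j$.
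Let $\g$ be the $R$-module of traceless matrices over $R$.
For $g \in \Gamma$ define $[g] \in \End_R(\g)$ by $[g]E = g^{-1} E g$.
Note that $[gh] = [h][g]$.

A \emph{cone} is the set of non-zero non-negative combinations of a non-empty finite set of rational vectors lying in an open half-space.
A \emph{form} is a rational linear form.
We put $K_\rho = \Set{x \neq 0}{|x_i| \leq \rho x_0 \text{ for all } i \geq 1}$, and write $C \Subset D$ if $C$ lies in the interior of $D$.

\begin{lemma}\label{lem:charts}
Let $C$ be a cone and $\ell$ a non-zero form.
\begin{enumerate}
\item If $\ell > 0$ on $C$, there is $Y \in \Gamma$ with $YC \subseteq K_1$ whose row $0$ is a positive multiple of $\ell$.
\item If $\ell$ takes both signs on $C$, there is $Y \in \Gamma$ with $YC \subseteq K_{1/2}$ whose row $1$ is a positive multiple of $\ell$.
\item If $\ell$ vanishes at a rational interior point of $C$, there is $Y \in \Gamma$ with $YK_1 \subseteq C$ such that $\ell \circ Y$ is a positive multiple of $x_1$.
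\end{enumerate}
\end{lemma}
\begin{proof}
Since $R$ is a principal ideal domain, every flag of rational subspaces has an adapted $R$-basis.
For the first item, complete a multiple of $\ell$ to a basis of rows and multiply on the left by a high power of $\zeta$.
For the second, let $\nu$ be positive on $C$.
Take a basis containing a positive multiple $\ell'$ of $\ell$ and a row $\beta$ with $\nu = s\ell' + t\beta$, $t > 0$.
For $s' \in R$ close to $s/t$, the row $\beta + s'\ell'$ is positive on $C$.
Use it as row $0$ and proceed as before.
For the third, take a matrix whose column $0$ is a positive multiple of the given point and whose columns other than column $1$ span $\ker \ell$.
Adjust the sign of column $1$ and multiply on the right by a high power of $\zeta$.
\end{proof}

\subsection{Flowcharts}

A \emph{flowchart} is a finite directed graph in which each edge $e$ carries a matrix $A_e \in \Gamma$, a form $\ell_e$, and a cone $D_e$, its \emph{domain}.
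We require that $\ell_e$ is zero or positive on $D_e$.
A node has at most two outgoing edges.
If it has two, their forms are non-zero and opposite, and the node is a \emph{test}.
To \emph{assert} a list of weak linear inequalities means to pass through a chain of edges carrying the corresponding forms.
Unless stated otherwise, matrices are $I$ and forms are $0$.

For a path $\pi = e_1 \dots e_s$ put $A_\pi = A_{e_s} \cdots A_{e_1}$.
A vector $x \neq 0$ \emph{follows} $\pi$ if $\ell_{e_i}(A_{e_1 \dots e_{i-1}} x) \geq 0$ for all $i$.
The path is \emph{feasible} if some vector follows it.
An infinite path is \emph{$N$-feasible} if all its segments of length $N$ are feasible.
A cone $C$ \emph{follows $\pi$ safely} if $A_{e_1 \dots e_{i-1}} C \Subset D_{e_i}$ for all $i$.

A flowchart $\F$ \emph{simulates} a flowchart $\G$ \emph{with delay $N$} if we can assign to each node $p$ of $\G$ a node $\hat p$ of $\F$ and a matrix $Z_p \in \Gamma$, and to each edge $e \colon p \to q$ of $\G$ a path $\hat e$ from $\hat p$ to $\hat q$, such that:
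\begin{enumerate}
\item[(S1)] The length of $\hat e$ is between $2$ and $N$, and $A_{\hat e} Z_p = Z_q A_e$.
\item[(S2)] The cone $Z_p D_e$ follows $\hat e$ safely.
\item[(S3)] Every $N$-feasible infinite path of $\F$ has a tail $\hat e_1 \hat e_2 \dots$, where $e_1 e_2 \dots$ is a path of $\G$.
\end{enumerate}

An \emph{$(\varepsilon,\kappa)$-implementation} of a flowchart assigns to each edge a real matrix $\widetilde A_e = A_e(I + E_e)$ with $\tr E_e = 0$ and $\norm{E_e} \leq \varepsilon$, and a \emph{guard} $G_e$, invariant under positive scaling, with
\[
D_e \subseteq G_e \subseteq \Set{x \neq 0}{\ell_e(x) \geq -\kappa \norm{x}}.
\]
Its \emph{runs} move along paths, taking $e$ only if the current vector lies in $G_e$, and then applying $\widetilde A_e$.
Positive scalar factors do not affect which paths carry runs, and every matrix $O(\varepsilon)$-close to $A_e$ is a positive multiple of some $A_e(I+E)$ with $E$ traceless and $\norm{E} = O(\varepsilon)$.
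We will discard such factors without comment.

The \emph{error} of a path is defined by $E_{\pi\pi'} = E_\pi + [A_\pi]E_{\pi'}$.
It is linear in the matrices $E_e$, and for a fixed path we have
\begin{equation}\label{eq:first order}
\widetilde A_\pi = A_\pi\left(I + E_\pi + O(\varepsilon^2)\right).
\end{equation}

\section{Constructing Robust Instances}\label{sec:reduction}

In Sections \ref{sec:interpreter} and \ref{sec:correction} we define two families of flowcharts, $\U_{S,L}$ and $\A_{S,L}$, for integers $0 \leq S \leq L$ with $L \geq 3$.
Within each family, the graph and the matrices are fixed.
The forms have bounded norm and the domains have a bounded number of facets.
Both are computable from $(S,L)$ and can be written with $O(L)$ bits.
Each node $p$ of $\A_{S,L}$ has a cone $C_p$, independent of $(S,L)$, such that
\begin{equation}\label{eq:node cones}
D_e \Subset C_p \quad\text{and}\quad A_e D_e \Subset C_q \quad\text{for every edge } e \colon p \to q.
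\end{equation}
All implied constants are independent of $M$, $S$, and $L$.

\begin{proposition}\label{prop:correction}
The flowchart $\A_{S,L}$ simulates $\U_{S,L}$ with constant delay, with $Z_p = I$, and with paths $\hat e$ independent of $(S,L)$.
The first edge of $\hat e$ has matrix $I$ and the second has form $\ell_e$.
There are matrices $H_p$, given by fixed linear functions of the errors of the edges of $\A_{S,L}$, such that
\begin{equation}\label{eq:coboundary}
E_{\hat e} = H_p - [A_e]H_q \quad\text{for every edge } e \colon p \to q \text{ of } \U_{S,L}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:script}
There are constants $c, L_0 \geq 1$ such that from a Turing machine $M$ we can compute $S$ with the following property for all $L \geq \max(S,L_0)$.
\begin{enumerate}
\item If $M$ halts within $\log_2 L$ steps, then $\U_{S,L}$ has no $L^c$-feasible infinite path.
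\item Otherwise $\U_{S,L}$ simulates $\A_{S,L+1}$ with delay $L^c$ and with matrices $Z_p$ of $O(L)$ bits. If $\ell_e \neq 0$ and $Z_p x$ follows $\hat e$, then $\ell_e(x) > 0$.
\end{enumerate}
\end{proposition}

Fix $M$ and $S$ accordingly, and put $\varepsilon_L = 2^{-L^{c+2}}$, taking $c$ to be an integer.

\begin{lemma}\label{lem:renormalisation}
There is a constant $L_1$ such that the following holds for all $L \geq \max(S,L_1)$ and every $(\varepsilon_L,0)$-implementation $\X$ of $\A_{S,L}$.
If $M$ halts, then $\X$ has no infinite run.
If $M$ does not halt, then $\X$ has runs of every finite length.
\end{lemma}
\begin{proof}
We first bound the margins in the two simulations.
Condition (S2), the infeasibility of a path of length at most $L^c$, and the last assertion of Proposition \ref{prop:script} each say that certain systems of weak homogeneous linear inequalities have no non-zero solution.
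Every coefficient of these systems has $O(L^c)$ bits.
Hence every unit vector violates some inequality of such a system by at least $2^{-O(L^c)}$.
Indeed, on each facet of the unit cube the least maximal violation is the positive value of a linear program in at most $n+1$ variables, and Cramer's rule bounds it from below.

In an $(\varepsilon,\kappa)$-implementation with $\varepsilon \leq 1$, a product along at most $L^c$ edges differs from its exact value by at most $2^{O(L^c)}\varepsilon$.
Suppose that $L$ is large and that $\varepsilon$, $\kappa$, and $\|\widetilde Z_p - Z_p\|$ are at most $2^{-L^{c+1}}$.
Then every infinite run takes an $L^c$-feasible path, and every vector in $\widetilde Z_p D_e$ starts a run along $\hat e$.
In the second simulation, $\widetilde Z_p x$ starts a run along $\hat e$ only if $\ell_e(x) \geq 0$.

Define \emph{derived} matrices and guards on the simulated flowchart by
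\[
\widetilde Z_q^{-1} \widetilde A_{\hat e} \widetilde Z_p
\quad\text{and}\quad
\{x \mid \widetilde Z_p x \text{ starts a run along } \hat e\}.
\]
The derived guards contain the domains.
By (S3), an infinite run of the original implementation yields an infinite derived run.
By (S1), a derived run of length $s$ yields an original run of length at least $2s$.

Apply this to $\X$ and Proposition \ref{prop:correction}, with $\widetilde Z_p = (I + H_p)^{-1}$.
Since $H_p = O(\varepsilon_L)$, equations \eqref{eq:first order} and \eqref{eq:coboundary} show that the derived matrix is
\[
(I + H_q)\, A_e \left(I + H_p - A_e^{-1} H_q A_e + O(\varepsilon_L^2)\right)(I + H_p)^{-1} = A_e + O(\varepsilon_L^2).
\]
The first two edges of $\hat e$ force $\ell_e(x) \geq -O(\varepsilon_L)\norm{x}$ on the derived guard.
We obtain an $(O(\varepsilon_L^2), O(\varepsilon_L))$-implementation of $\U_{S,L}$.

If $M$ halts within $\log_2 L$ steps, this implementation has no infinite run, and so neither has $\X$.
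Otherwise we derive once more, using Proposition \ref{prop:script} with $\widetilde Z_p = Z_p$.
For large $L$ we have $2^{O(L^c)}\varepsilon_L^2 \leq \varepsilon_{L+1}$, so the result is an $(\varepsilon_{L+1},0)$-implementation of $\A_{S,L+1}$.

Now iterate.
If $M$ halts, we reach a level without infinite runs, so $\X$ has none.
If $M$ does not halt, the iteration continues forever.
Every level has a run of length one, since domains are non-empty, and these runs yield arbitrarily long runs of $\X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $L = \max(S,L_1)$ and consider $\A_{S,L}$.
For each edge $e \colon p \to q$, slightly relax the inequalities defining $D_e$ to obtain a rational matrix $B_e$.
By \eqref{eq:node cones} we can arrange that $D_e \subseteq P(B_e)$, and that every non-zero solution of $B_e x \geq 0$ lies in the interior of $C_p \cap A_e^{-1} C_q$ and, unless $\ell_e = 0$, satisfies $\ell_e(x) > 0$.
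By repeating rows, give all $B_e$ the same number $r$ of rows, independent of $M$.

Choose $W_p \in \Gamma$ such that the cones $W_p C_p$ are pairwise disjoint: map each $C_p$ into $K_1$ and apply different powers of $u_{10}^3$.
The instance $\mathcal{I}_M$ has one branch $(W_q A_e W_p^{-1},\, B_e W_p^{-1})$ for each edge.

Write a nearby instance in the same way, with matrices $\widetilde A_e$ and $\widetilde B_e$.
By compactness of the unit sphere, there is $\delta_M > 0$ such that within distance $\delta_M$ all the above inclusions persist, with $\widetilde A_e$ and $\widetilde B_e$ in place of $A_e$ and $B_e$, and all errors are at most $\varepsilon_L$.
This is a first-order property of $\delta_M$ over the reals, so we can find the $B_e$ and a rational $\delta_M$ by search.

Such an instance is deterministic: guards from different nodes lie in disjoint cones, and the two guards of a test lie on opposite sides of a hyperplane.
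Consecutive branches of a run form a path in the flowchart.
Its runs are therefore, up to the matrices $W_p$, the runs of the $(\varepsilon_L,0)$-implementation with guards $P(\widetilde B_e)$.
If $M$ halts, the instance is escaping by Lemma \ref{lem:renormalisation}.

If $M$ does not halt, apply the lemma to the implementation with the same matrices and the smaller guards $D_e$.
These meet the unit sphere in compact sets, so its arbitrarily long runs, started at unit vectors, accumulate at an infinite run.
Hence the instance is trapped, by a run that stays in the cones $W_p D_e$.
\end{proof}

\section{Matrix Lemmas}\label{sec:lemmas}

The first lemma says that any linear function of an error can be obtained by incurring that error in suitable coordinate systems.
For $0 < \beta < 1$ let $\Omega_\beta$ be the set of invertible real matrices $g$ such that $gK_1 \Subset K_1$, and $x_1 \cdot (gx)_1 > 0$ for all $x \in K_1$ with $|x_1| \geq \beta x_0$.
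This is an open set containing $\zeta$.

\begin{lemma}\label{lem:sums}
Let $0 < \beta < 1$ and $\Phi \in \End_R(\g)$.
There is a non-empty finite family of matrices $g_i \in \Omega_\beta \cap \Gamma$ with $\sum_i [g_i] = \Phi$ such that the ranges of $x_2/x_0$ on the cones $g_i K_1$ are pairwise disjoint.
\end{lemma}
\begin{proof}
For $a \in R$ let $\tau_a = I + aX_{20}$.
For a unit $c$ of $R$ let $\delta_c$ multiply $x_2$ by $c$.
Define $\Theta E = -X_{20} E X_{20} = -\tr(X_{20}E)X_{20}$.
Then
\begin{equation}\label{eq:theta}
[\tau_a] + [\tau_{-a}] = 2 + 2a^2\Theta, \qquad [\delta_c]\Theta = c^{-1}\Theta, \qquad \Theta^2 = 0.
\end{equation}

\emph{Spanning.}
The conjugates of $X_{20}$ under $\SL_n(\Z)$ span $\g$, and the trace form on $\g$ is unimodular because $n$ is a unit.
So the maps $[h]\Theta[g]$ with $g,h \in \SL_n(\Z)$ span $\End_R(\g)$.
By \eqref{eq:theta}, so do the maps $[\gamma]$ with $\gamma \in \SL_n(R)$.

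More generally, if an open set $V$ of real matrices contains some $g_0 \in \Gamma$, then the maps $[g]$ with $g \in V \cap \Gamma$ span $\End_R(\g)$.
Otherwise they are annihilated by a non-zero linear map to $R/pR$, for some prime $p \nmid m$.
The matrices $I + tX_{ij}$ with $i \neq j$ and $t \in pR$ generate a dense subgroup of $\SL_n(\R)$.
So for every $\gamma \in \SL_n(R)$ some element of $V \cap \Gamma$ is congruent to $g_0\gamma$ modulo $p$.
The linear map then annihilates all $[\gamma][g_0]$, a contradiction.

\emph{Negation.}
Put $\beta' = \beta/(2m)$.
There is an open neighbourhood $V$ of $\zeta$ whose elements map $K_1$ into $K_{1/2}$, and map the parts $\pm x_1 \geq \beta x_0$ of $K_1$ into the half-spaces $\pm x_1 \geq \beta' x_0$.
Hence
\begin{equation}\label{eq:products}
g\tau_a\delta_c h \in \Omega_\beta \quad\text{for } g \in \Omega_{\beta'},\ h \in V,\ |a| \leq 1/2,\ |c| \leq 1.
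\end{equation}
Let $f$ be a real linear functional with $f([\gamma]) \geq 0$ for all $\gamma \in \Omega_\beta \cap \Gamma$.
As $c \to 0$ we have $[\delta_c] = c^{-1}\Pi + O(1)$ with $\Pi \neq 0$.
Taking $a = 0$ and $c = \pm m^{-j}$ in \eqref{eq:products}, we get $f([h]\Pi[g]) = 0$ for all $g \in \Omega_{\beta'} \cap \Gamma$ and $h \in V \cap \Gamma$.
By the spanning property, $f$ vanishes on the two-sided ideal generated by $\Pi$, so $f = 0$.

Thus the maps $[\gamma]$ with $\gamma \in \Omega_\beta \cap \Gamma$ positively span the whole real vector space.
For $g \in \Omega_\beta \cap \Gamma$ it follows that $-q[g]$ is a finite sum of such maps for some integer $q \geq 1$.
Adding $(q-1)[g]$ shows that $-[g]$ is such a sum too.
This holds for every $\beta$.

\emph{A fixed number of terms.}
Choose finitely many pairs $(g,h)$ with $g \in \Omega_{\beta'} \cap \Gamma$ and $h \in V \cap \Gamma$ such that the maps $[h]\Theta[g]$ span $\End_R(\g)$.
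For each pair write $-[g] = \sum_s [g_s]$ with $g_s \in \Omega_{\beta'} \cap \Gamma$.
By \eqref{eq:theta},
\[
\sum_{\pm} [g\tau_{\pm a}\delta_c h] + \sum_s \sum_{\pm} [g_s\tau_{\pm b}\delta_c h] = \frac{2(a^2 - b^2)}{c}\,[h]\Theta[g].
\]
Given $t \in R$, take $c = m^{-2j}$, $a + b = m^{-j}$, and $a - b = tm^{-j}/2$.
The coefficient is then $t$, and \eqref{eq:products} applies if $j$ is large.
So there is a number $d$ such that every $\Phi' \in \End_R(\g)$ equals $[\gamma_1] + \dots + [\gamma_d]$ for some $\gamma_i \in \Omega_\beta \cap \Gamma$.

\emph{Separation.}
Scaling rational points of a circle, choose $2d$ distinct positive multiples $a_1,b_1,\dots,a_d,b_d$ of $3$ such that $a_i^2 + b_i^2 = q$ is independent of $i$.
Fix a unit $c > 0$ with $c(\sqrt q + 1) < 1$.
Replace $\gamma_i$ by the four matrices $\delta_c\tau_t\gamma_i$ with $t \in \{\pm a_i, \pm b_i\}$.
They lie in $\Omega_\beta$, and their ranges of $x_2/x_0$ lie in the disjoint intervals $[c(t-1), c(t+1)]$.
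The sum becomes $\Phi'(4 + 2q\Theta)[\delta_c]$.
The factor after $\Phi'$ is invertible over $R$ and independent of $\Phi'$, so a suitable $\Phi'$ gives $\Phi$.
\end{proof}

The second lemma is a case of the well-known local rigidity of arithmetic groups (cf.~\cite{Margulis}).
Since we need arbitrary coefficient modules, we prove it directly.

\begin{lemma}\label{lem:rigidity}
Let $Q$ be an $R$-module and let $\xi \colon \Gamma \to \g \otimes_R Q$ satisfy $\xi(ts) = \xi(s) + [s]\xi(t)$ for all $s,t$.
Then there is $H \in \g \otimes_R Q$ with $\xi(s) = [s]H - H$ for all $s$.
\end{lemma}
\begin{proof}
The group of signed permutation matrices has order invertible in $R$.
Let $-H$ be the average of $\xi$ over this group.
Averaging the hypothesis over $t$ gives $\xi(s) = [s]H - H$ for signed permutations $s$.
After subtracting, we may assume that $\xi$ vanishes on them, and must show that $\xi = 0$.

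Make $R \oplus Q$ a ring with $Q^2 = 0$.
Then $\varphi(s) = s(I + \xi(s))$ is a homomorphism that fixes the signed permutations.
The matrix $\varphi(u_{12})$ commutes with the signed permutations of the coordinates other than $1$ and $2$, and all $u_{ij}$ are conjugate under permutations.
Hence there are $a,b,c,d,f \in Q$ with
\[
\varphi(u_{ij}) = (1 + f)(I + X_{ij} + aX_{ii} + bX_{ij} + cX_{ji} + dX_{jj}) \quad\text{for all } i \neq j.
\]
As $u_{12}$ commutes with $u_{13}$, we get $aX_{13} + cX_{23} = aX_{12} + cX_{32}$, so $a = c = 0$.
As it commutes with $u_{32}$, we get $dX_{12} = dX_{32}$, so $d = 0$.
The commutator of $u_{12}$ and $u_{23}$ is $u_{13}$, which gives $f = 0$ and $(1+b)^2 = 1 + b$, so $b = 0$.
Thus $\varphi$ fixes $\SL_n(\Z)$.

For arbitrary $s \in \Gamma$ and a high power $q$ of $m$, all $s u_{ij}^q s^{-1}$ lie in $\SL_n(\Z)$.
So $\xi(s)$ commutes with all $X_{ij}$, $i \neq j$.
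It is therefore scalar, and being traceless it is zero.
\end{proof}

A \emph{gate} is one of the matrices $u_{01}^{\pm 1}$ or $u_{ij}^{\pm 1}$ with $i \geq 1$, or a matrix that multiplies one coordinate $i \geq 1$ by $-1$ or by $p^{\pm 1}$ for a prime $p \leq n$.
There are finitely many gates, and the inverse of a gate is a gate.

\begin{lemma}\label{lem:gates}
Let $A \in \Gamma$ and let $D$ be a cone with $D, AD \subseteq K_1$.
Then $A$ is a product $\sigma_s \cdots \sigma_1$ of gates with $\sigma_i \cdots \sigma_1 D \subseteq K_2$ for all $i$.
\end{lemma}
\begin{proof}
We first find a product of gates for which row $0$ of every partial product is positive on $D$.
Call an element of $\Gamma$ \emph{affine} if its row $0$ is $(1,0,\dots,0)$.
By the Euclidean algorithm, it is then a product of affine gates.

Suppose that $B \in \Gamma$ has row $0$ equal to $\phi$, that $\psi$ is another row over $R$, that both are positive on $D$, and that $\phi v = \psi v = 1$ for some $v \in R^n$.
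Multiplying $B$ on the left by affine matrices, we can arrange first that $Bv = (1,0,\dots,0)^T$, and then that $\psi B^{-1} = (1,t,0,\dots,0)$ with $t \in \Z$.
Now $|t|$ gates $u_{01}^{\pm 1}$ move row $0$ from $\phi$ to $\psi$ along a line segment.

Let $(\phi_0,\phi')$ be row $0$ of $A$.
There is an arbitrarily small $\psi' \in R^{n-1}$ such that the entries of $\phi' - \phi_0\psi'$ are coprime.
If $\phi_0 = 0$, this is clear.
Otherwise choose $\psi_2,\dots,\psi_{n-1}$ so that the corresponding entries have a non-zero greatest common divisor $d$.
No prime factor of $d$ divides both $\phi_0$ and $\phi_1$, so $\phi_1 - \phi_0\psi_1$ is coprime to $d$ for all $\psi_1$ in some residue class modulo $d$, and this class is dense in $\R$.

The row $\psi = (1,\psi')$ is positive on $D$.
Solve $(\phi' - \phi_0\psi')v' = 1 - \phi_0$ and put $v = (1 - \psi'v', v')$.
Both $\psi$ and $(\phi_0,\phi')$ take the value $1$ at $v$.
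Starting from $I$, we can thus move row $0$ first to $\psi$ and then to $(\phi_0,\phi')$.
The result differs from $A$ by an affine matrix.
This gives the required product.

All partial images of $D$ now lie in $K_{m^j}$ for some $j$.
Apply $\zeta^j$ first, then the conjugates $\zeta^j\sigma\zeta^{-j}$ of the gates, and finally $\zeta^{-j}$.
Between these factors the image lies in $K_1$.
The factors $\zeta^{\pm j}$ are products of scalings that stay in $K_1$.
Gates not involving coordinate $0$ commute with $\zeta$.
The conjugate of $u_{01}^{\pm 1}$ is a power of it, and stays in $K_1$ by convexity.

The conjugate of $u_{i0}^{\pm 1}$ adds $\pm m^{-j}y_0$ to $y_i$.
Choose $l \notin \{0,i\}$ and perform
\[
y_i \leftarrow y_i - m^{-j}y_l, \quad y_l \leftarrow y_l \pm y_0, \quad y_i \leftarrow y_i + m^{-j}y_l, \quad y_l \leftarrow y_l \mp y_0.
\]
The first and third assignments are done by shrinking $y_l$, applying $u_{il}^{\mp 1}$, and restoring $y_l$.
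Everything stays in $K_2$.
\end{proof}

\section{The Interpreter}\label{sec:interpreter}

The flowchart $\U_{S,L}$ runs a counter machine that applies gates to a vector $y \in \R^n$.
The counters and $y$ are stored in the same $n$ coordinates, so that simulation does not reduce the dimension.

\subsection{The Controller}

A \emph{script} is a Turing machine with two work tapes over a fixed alphabet.
It receives three integers $(S,L,p)$.
It may request that a gate, given by its number, be applied, and it may ask for a sign, receiving $+$ or $-$.
It ends by aborting or by returning a natural number $q \leq L$.

The \emph{controller} is a counter machine.
Its instructions are increment, test-and-decrement, \textsc{Apply} $\sigma$ for each gate $\sigma$, a two-way branch \textsc{Sign}, \textsc{Stop}, and one initial instruction \textsc{Init}.
A \emph{round} begins at \textsc{Init}.
The controller reads $(S,L,p)$ from its first three counters and stops unless all others are zero.
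It runs the script with index $S$ on $(S,L,p)$, relaying its requests through \textsc{Apply} and \textsc{Sign}.
It stops if the script aborts, or exceeds $L^2$ steps or $3\log_2 L$ cells on a work tape.
If the script returns $q$, the controller sets its counters to $(S,L,q,0,\dots,0)$ and jumps to \textsc{Init}.

For $S,p \leq L$ this is a computation in space $O(\log L)$.
For large $L$ it can hence be done in $L^{O(1)}$ instructions with a fixed number of counters bounded by $L$ \cite{FMR}.
Gate numbers are passed in a counter and decoded by the finite control, so the number of counters does not depend on $n$.

We also require that, from \emph{every} configuration and for all outcomes of \textsc{Sign}, the controller eventually stops or reaches \textsc{Init}.
For this we add a clock: a fixed tuple of further counters, filled with $L$ at the beginning of the round and decreased lexicographically after each original instruction.
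Lower entries are refilled from a copy of $L$, and the controller stops when the clock is exhausted.
The clock is filled and cleared by loops that each count down one counter.

Let $h$ be the total number of counters, and fix $n = h + 12$.

\subsection{The Flowchart}

We assign the counters to the coordinates $2,\dots,h+1$.
The remaining coordinates $i \geq 1$ are \emph{spare}.
A vector $x$ \emph{encodes} the counter values $c_i \in \{0,\dots,L\}$ and the vector $y \in K_3$ if
\begin{equation}\label{eq:encoding}
x_0 = y_0, \qquad x_i = m^{-c_i}(y_i + 4y_0) \quad (i \geq 1),
\end{equation}
where $c_i = 0$ for spare $i$.
The \emph{mantissas} $m^{c_i}x_i/x_0$ then lie in $[1,7]$.

To increment or decrement $c_i$, divide or multiply $x_i$ by $m$.
To test whether $c_i = 0$, test the form $x_i - x_0/32$.
This is correct for all mantissas in $[1/4,28]$.
To \emph{transfer} $c_i$ to $c_j$, repeat the following: assert
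\[
m^{-L}x_0/32 \leq x_l \leq 32x_0 \quad\text{for all } l \geq 1,
\]
leave the loop if the test reports $c_i = 0$, and otherwise decrement $c_i$ and increment $c_j$.
The assertions force $x_0 > 0$, so any feasible path leaves this loop within $O(L)$ steps.
An assertion or matrix involving only $x_0$, $x_i$, $x_j$ is executed \emph{locally} by transferring $c_i$ and $c_j$ to two other spare coordinates, executing it, and transferring them back.

The routine \textsc{Check} asserts $x_0 \leq x_i \leq 7x_0$, first directly for all spare $i$ and then locally for each counter coordinate.
Any vector that passes through \textsc{Check} is left unchanged and is an encoding.
Its counter values are determined by the path taken.

The flowchart $\U_{S,L}$ replaces each instruction of the controller by \textsc{Check}, followed by code for that instruction.
We have described the code for counter instructions.
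The others are as follows.
\begin{itemize}
\item \textsc{Stop} is a node without outgoing edges.
\item \textsc{Sign} tests the form $x_1 - 4x_0$, whose value is $y_1$.
\item \textsc{Init} asserts $m^{-s}x_0/32 \leq x_i \leq 32m^{-s}x_0$ for $(i,s) = (2,S)$ and $(3,L)$. For an encoding, this says that the first two counters hold $S$ and $L$.
\item \textsc{Apply} $\sigma$ first asserts $\sigma y \in K_3$. Each of these inequalities involves $y_0$ and at most two other coordinates, so it can be asserted locally. An affine gate is then a single local matrix. For $\sigma = u_{01}^{\pm 1}$, we locally add $\pm 4y_1$ to $x_i$ for each $i \geq 2$ in turn, and then add $\pm(y_1,4y_1)$ to $(x_0,x_1)$. Since $y$ and $\sigma y$ lie in $K_3$, the ratio $(\sigma y)_0/y_0$ lies in $[1/4,4]$, so the mantissas stay in $[1/4,28]$.
\end{itemize}
The \emph{start node} is the beginning of the \textsc{Check} that precedes \textsc{Init}.

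The edges whose forms depend on $(S,L)$ are the \emph{threshold edges}.
They are assertions with forms $\pm(x_i - \theta m^{-s}x_0)$, where $\theta \in \{1/32, 32\}$ and $s \in \{S,L\}$.
The edges leaving a \textsc{Sign} test are the \emph{sign edges}.
Edges of these two kinds are \emph{special}.

Let $\omega \in (0,1/8)$ be a rational constant, to be fixed in Section \ref{sec:script}, and put
\[
T_\lambda = \left[\omega(2 - 1/\lambda),\ 1/2 + 1/\lambda\right].
\]
For $2 \leq \lambda < \lambda'$ we have $[2\omega,1/2] \Subset T_{\lambda'} \Subset T_\lambda \subseteq [\omega,1]$.
A sign edge has the domain $\Set{x \in K_{64}}{\ell_e(x)/x_0 \in T_L}$.
Any other edge has the domain
\[
\Set{x \in K_{64}}{A_e x \in K_{64},\ \ell_e(x) \geq \mu_e x_0},
\]
where $\mu_e = 0$ if $\ell_e = 0$, $\mu_e = m^{-s}/100$ for threshold edges, and $\mu_e = 1/100$ otherwise.
All these sets are non-empty.

\begin{lemma}\label{lem:interpreter}
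There is a constant $c$ such that the following hold for large $L$.
\begin{enumerate}
\item Every feasible path of length at least $L^{c-1}$ visits the start node.
\item If $x$ follows a path from the start node past \textsc{Init}, then $x$ is an encoding whose first two counters are $S$ and $L$, and the path executes the controller. At each completed \textsc{Check}, the vector encodes the current counters and the image of $y$ under the gates applied so far.
\item Let $x$ be an encoding whose first two counters are $S$ and $L$. Suppose that during the ensuing round the counters stay at most $L$, the vector $y$ stays in $K_2$, and $|y_1|/y_0$ is interior to $T_L$ at each \textsc{Sign}. Then $x$ follows the path of this round through the interiors of the domains.
\end{enumerate}
\end{lemma}
\begin{proof}
A feasible path completes a \textsc{Check} every $O(L)$ steps.
After the first one the vector is an encoding, and from then on the code executes the instructions as specified, with either outcome of \textsc{Sign} possible when $y_1 = 0$.
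This gives the second item.
There are $L^{O(1)}$ configurations with counters at most $L$, and by the clock none can repeat without a visit to \textsc{Init}.
This gives the first item.
In the third item, the vector stays in $K_{28}$.
Threshold forms are at least $(1/4 - 1/32)m^{-s}x_0$, and the non-zero forms of non-special edges are at least $(1/32 - 28/m)x_0 > x_0/100$.
\end{proof}

\section{Correcting the Interpreter}\label{sec:correction}

In this section we construct $\A_{S,L}$ and prove Proposition \ref{prop:correction}.
Only the forms and domains of the copies of special edges will depend on $S$, $L$, or $\omega$.

There are three kinds of edges.
A \emph{backbone} performs the steps of $\U_{S,L}$.
Auxiliary edges provide \emph{relations}, pairs of paths with the same matrix, whose discrepancies determine the errors of the backbone.
Finally, \emph{chains} call these relations in coordinate systems chosen to cancel those errors.
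Each chain is traversed several times, so that its own errors add up to zero.

Put $K = K_{65}$.
Apply Lemma \ref{lem:sums} with $\Phi = 0$ and multiply the resulting matrices on the right by $\zeta$.
We obtain $F_1,\dots,F_N \in \Gamma$ with
\begin{equation}\label{eq:frames}
[F_1] + \dots + [F_N] = 0, \qquad F_t K \subseteq K_1,
\end{equation}
such that the ranges of $x_2/x_0$ on the cones $F_t K$ are disjoint and, after renumbering, in increasing order.
Necessarily $N \geq 2$.

\subsection{The Backbone}

Start with the nodes of $\U_{S,L}$.
For each of its edges $e \colon p \to q$, add nodes $\nin_e$ and $\nout_e$, which will later be joined by a chain that returns the vector unchanged.
Add also:
\begin{enumerate}
\item A \emph{copy} of $e$ leaving $p$, with form $\ell_e$ and matrix $I$, followed by an edge with matrix $F_1$ to $\nin_e$.
\item A tree of tests at $\nout_e$, with forms $\pm(x_2 - \theta x_0)$, that strictly separates the cones $F_t K$.
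\item At leaf $t$, the assertion $F_t^{-1}x \in K$. For $t < N$ it is followed by an edge with matrix $F_{t+1}F_t^{-1}$ to $\nin_e$. For $t = N$ it is followed by the assertion $A_e F_N^{-1}x \in K$ and an edge with matrix $A_e F_N^{-1}$ to $q$.
\end{enumerate}
This is the backbone.
It has no self-loops, and each edge has zero form or identity matrix.
A vector $y \in D_e$ is meant to pass through the chain $N$ times, as $F_1 y,\dots,F_N y$, and arrive at $q$ as $A_e y$.

For each backbone edge $f$ we fix a non-empty set $V_f$, defined by at most two strict homogeneous inequalities, on which $x_0$, $(A_f x)_0$, and $\ell_f$ (if non-zero) are positive.
For the copy of a threshold edge take $33x_0 < x_i < 34x_0$ or $-2x_0 < x_i < -x_0$, according to the sign of its form.
For the copy of a sign edge take $x_0/4 < \ell_f(x) < x_0/2$.
For other edges take the positivity conditions themselves, which hold along the intended route of any $y \in D_e$.

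Add a node $w$.
In front of each backbone node $p$ insert a test $\hat p$, which receives all edges that entered $p$.
It tests a form $\lambda_p$ that is positive on $K$.
Its positive edge leads to $p$, and its negative edge $\iota_p$ leads to $w$.
For a backbone edge $f \colon p \to q$, let $f'$ be the resulting two-edge path from $\hat p$ to $\hat q$.

\subsection{The Relations}

Call $g \in \Gamma$ \emph{transverse} to forms $\phi,\psi$ if the span of $\phi \circ g$ and $\psi \circ g$ meets the span of $x_0$ and $x_1$ only in zero.
This is a non-empty Zariski-open condition, invariant under scaling, and $\SL_n(\Z)$ is Zariski dense in $\SL_n$.
So every element of the finitely generated group $\Gamma$ is a product of two elements transverse to $x_0,x_1$.
Choose a finite generating set $\Gamma_0$ of such elements, closed under inverses.
Choose $g_* \in \Gamma$ transverse to $x_0,x_1$ and to the forms defining each $V_f$.

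Given values $\xi(s) \in \g \otimes_R Q$ for $s \in \Gamma_0$, the rule $\xi(ts) = \xi(s) + [s]\xi(t)$ assigns a value to every word over $\Gamma_0$.
It defines a map on $\Gamma$ if and only if all words with product $I$ receive zero.
These conditions are $R$-linear equations in finitely many unknowns, with coefficients independent of $Q$.
Since $R$ is Noetherian, finitely many words suffice.
Let $\Gamma_1$ be a ball about $I$ in the word metric that contains $\Gamma_0$, the products of all prefixes of these words, $g_*$, and all $A_f g_*$.

Add a node $v$ with a tree of tests of forms $\pm(x_1 - \theta x_0)$, having one leaf for each $t \in \Gamma_1$.
From that leaf add an edge with matrix $t$ to $w$.
Let $b_t$ be the resulting path from $v$ to $w$.
Its tests hold strictly on a non-empty set $V'_t = \Set{x}{\theta_t x_0 < x_1 < \theta_t' x_0}$ with $\theta_t < \theta'_t$.

Next add \emph{switches}, all of which test the same form $\chi$.
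For each $s \in \Gamma_0$ there is a switch whose positive edge $\alpha_s$ has matrix $s$ and leads to $v$.
For each backbone node $p$ there is a switch whose positive edge $\alpha_p$ has matrix $g_*$ and leads to $\hat p$.
The negative edges $\bar\alpha_s$ and $\bar\alpha_p$ have matrix $I$ and lead to $v$.
The relations are the pairs of paths
\begin{equation}\label{eq:relations}
(\alpha_s b_t,\ \bar\alpha_s b_{ts}), \qquad
(\alpha_p \iota_p,\ \bar\alpha_p b_{g_*}), \qquad
(\alpha_p f' \iota_q,\ \bar\alpha_p b_{A_f g_*}),
\end{equation}
for $s \in \Gamma_0$ with $t, ts \in \Gamma_1$, for backbone nodes $p$, and for backbone edges $f \colon p \to q$.
The two paths of a relation $r = (r^+,r^-)$ lead from a switch to $w$ and have the same matrix $A_r$.
Put $\Delta_r = E_{r^+} - E_{r^-}$.

\begin{lemma}\label{lem:backbone errors}
There are matrices $H_p$, linear in the errors of the edges, and maps $\Phi_{f,r} \in \End_R(\g)$ such that every backbone edge $f \colon p \to q$ satisfies
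\[
E_{f'} = H_p - [A_f]H_q + \sum_r \Phi_{f,r}\Delta_r.
\]
\end{lemma}
\begin{proof}
Regard the coordinates of the errors of all edges as indeterminates.
Let $Q$ be the module of $R$-linear forms in them, modulo the coordinates of all $\Delta_r$.
We compute in $\g \otimes_R Q$, where $\Delta_r = 0$.

Put $\xi(t) = E_{b_t} - E_{b_I}$ for $t \in \Gamma_1$.
The first relation in \eqref{eq:relations} gives $E_{\alpha_s} + [s]E_{b_t} = E_{\bar\alpha_s} + E_{b_{ts}}$.
Subtracting the case $t = I$ yields $\xi(ts) = \xi(s) + [s]\xi(t)$.
By the choice of $\Gamma_1$, the map $\xi$ extends to $\Gamma$, and Lemma \ref{lem:rigidity} gives $\xi(t) = [t]H - H$.
Subtracting the second relation from the third gives
\[
[g_*]\left(E_{f'} + [A_f]E_{\iota_q} - E_{\iota_p}\right) = \xi(A_f g_*) - \xi(g_*) = [g_*]\left([A_f]H - H\right).
\]
So $E_{f'} = H_p - [A_f]H_q$ with $H_p = E_{\iota_p} - H$.
Lift $H$ to a traceless matrix of linear forms.
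Each coordinate of the difference of the two sides is then an $R$-combination of coordinates of the $\Delta_r$, as claimed.
\end{proof}

We must also be able to execute the relations.
Choose $\chi$, the forms $\lambda_p$, and a further form $\nu$ in general position, subject to the open condition that $\lambda_p > 0$ on $K$.
For the three kinds of relation in \eqref{eq:relations}, consider respectively the conditions
\begin{gather*}
x \in V'_{ts},\quad sx \in V'_t; \\
x \in V'_{g_*},\quad (g_* x)_0 > 0,\quad \lambda_p(g_* x) < 0; \\
x \in V'_{A_f g_*},\quad g_* x \in V_f,\quad \lambda_p(g_* x) > 0,\quad \lambda_q(A_f g_* x) < 0,
\end{gather*}
each together with $\nu(A_r x) > 0$.
They imply that all tests after the switch hold strictly on both paths.
In each line, the first two conditions involve at most four forms and are satisfiable by transversality.
The remaining forms and $\chi$ number at most four, and by general position they are linearly independent modulo the former.
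So the conditions hold on a non-empty relatively open subset of $\ker\chi$.

For each edge $e$ of $\U_{S,L}$ and each relation $r$, choose a rational point $x_{e,r}$ in this subset, so that the vectors $A_r x_{e,r}$ are pairwise non-proportional.
For a suitable form $\nu'$, the ratio $\nu'/\nu$ takes distinct values at them.
Choose cones $O_{e,r}$ with $x_{e,r}$ in their interior, so small that the above conditions hold on $O_{e,r}$ and the ranges of $\nu'/\nu$ on the cones $A_r O_{e,r}$ are disjoint.

\subsection{The Chains}

Fix an edge $e \colon p \to q$ of $\U_{S,L}$.
Add up the contributions of the paths $f'$ to the error of the intended route from $\hat p$ to $\hat q$.
By Lemma \ref{lem:backbone errors}, the sum telescopes to
\begin{equation}\label{eq:route}
H_p - [A_e]H_q + \sum_{t=1}^N [F_t]\left(H_{\nout_e} - H_{\nin_e}\right) + \sum_r \Phi_r\Delta_r
\end{equation}
for certain $\Phi_r \in \End_R(\g)$.
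The sum over $t$ vanishes by \eqref{eq:frames}.

By Lemma \ref{lem:charts}(2) there is $Y' \in \Gamma$ with $Y'K \subseteq K_1$ whose row $1$ is positive on $F_1 K$ and negative on all other $F_t K$.
Choose $\beta \in (0,1)$ such that $|x_1| \geq \beta x_0$ on all $Y'F_t K$.
For each relation $r$, Lemma \ref{lem:charts}(3) gives $Y$ with $YK_1 \subseteq O_{e,r}$ such that $\chi \circ Y$ is a positive multiple of $x_1$.
Apply Lemma \ref{lem:sums} to $\beta$ and $-[Y'F_1]^{-1}\Phi_r[Y]^{-1}$.
We call the resulting matrices $\gamma = Yg_iY'$ the \emph{calls} of $(e,r)$.
They satisfy
\begin{equation}\label{eq:calls}
\sum_\gamma [\gamma F_1] = -\Phi_r, \qquad \gamma K \subseteq O_{e,r}.
\end{equation}
The form $\chi$ is positive on $\gamma F_1 K$ and negative on $\gamma F_t K$ for $t > 1$.

Having done this for all $e$, attach to $w$ a tree of tests that strictly separates the cones $A_r\gamma K$ of all calls.
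It first determines $(e,r)$ from $\nu'/\nu$, and then determines $\gamma$ from the ratio $x_2/x_0$ of the vector $(A_r Y)^{-1}x$.

The chain of $e$ begins at $\nin_e$ by asserting $x \in K$.
It then goes through all calls $\gamma$ of all pairs $(e,r)$ in some order.
For each call, an edge with matrix $\gamma$ leads to the switch of $r$.
The chain resumes at the leaf of this call in the tree at $w$, with an edge with matrix $(A_r\gamma)^{-1}$ and another assertion of $x \in K$.
After the last call it enters the test in front of $\nout_e$.
This completes the graph of $\A_{S,L}$.

A vector $x \in K$ that enters a call must follow $r^+$ or $r^-$, must reach the leaf of that call, and is restored to $x$.
If $x \in F_1 K$ it takes $r^+$, and if $x \in F_t K$ with $t > 1$ it takes $r^-$.
So all $y \in D_e$ travel from $\hat p$ to $\hat q$ along the same path, which we call $\hat e$.
It satisfies (S1), and its first two edges are as claimed in Proposition \ref{prop:correction}.

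To prove \eqref{eq:coboundary}, let $\pi$ be the path from the test in front of $\nin_e$ to the test in front of $\nout_e$ that takes $r^-$ in every call.
Pass $t > 1$ through the chain contributes $[F_t]E_\pi$ to $E_{\hat e}$.
The first pass contributes $[F_1]E_\pi + \sum_r \sum_\gamma [\gamma F_1]\Delta_r$.
By \eqref{eq:frames} and \eqref{eq:calls}, the total is $-\sum_r \Phi_r\Delta_r$.
Adding \eqref{eq:route} gives \eqref{eq:coboundary}.

To prove (S3), observe that deleting the blocks of assertions ``$x \in K$'' from the chains leaves an acyclic graph, and that each block can be entered only at its beginning.
So every path completes such a block within a bounded number of steps.
Suppose that a vector follows the path.
It then lies in $K$, so it completes the current chain, arrives at some $\nout_e$, and passes the assertion $F_t^{-1}x \in K$ for some $t$.
It cannot take an edge $\iota_p$ on the way from $\nout_e$, as $\lambda_p > 0$ on $K$.
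The passes $t+1,\dots,N$ are now forced, and after the final assertions the vector arrives at $\hat q$, again in $K$.
From there it takes the copy of some edge $e'$ leaving $q$, and the remainder of $\hat e'$ is forced in the same way.
In particular, a feasible path that begins with $\hat e'$ and is long enough continues with $\hat e''$ for a successor $e''$ of $e'$.
Each of these arguments concerns a segment of bounded length, so (S3) holds with a constant delay.

It remains to choose the domains.
Push $D_e$ along $\hat e$, or push $K_{64}$ if $e$ is special.
This produces finitely many cones, independent of $S$, $L$, and $\omega$, and every edge is used by at least one.
At the nodes of the tree at $w$ they lie in the half-space $\nu > 0$, and at all other nodes they lie in $x_0 > 0$.

If $f$ is not the copy of a special edge, then $\ell_f$ is zero or positive on the cones that pass through $f$.
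Let $D_f$ be a cone containing them in its interior.
We take it so close to their convex hull that $\ell_f$ keeps this property and that $D_f$ and $A_f D_f$ stay in the half-spaces of their nodes.
The copies of threshold and sign edges receive, respectively, the domains
\begin{equation}\label{eq:special domains}
\Set{x \in K_\rho}{\ell_f(x) \geq m^{-s}x_0/200}
\quad\text{and}\quad
\Set{x \in K_\rho}{\ell_f(x)/x_0 \in T_{L - 1/2}}.
\end{equation}
Here $\rho \geq 65$ is so large that all cones passing through these edges lie in the interior of $K_\rho$.
Such a copy is used by the domain of the original edge and, within relations, by subsets of $V_f$.
Both lie in the interior of \eqref{eq:special domains}, so (S2) holds.

Finally, at each node all these domains and images lie in finitely many fixed cones within one open half-space.
This gives cones $C_p$ satisfying \eqref{eq:node cones}.
We take $C_p \supseteq K_\rho$ at both ends of each copy of a special edge.
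Proposition \ref{prop:correction} is proved.

\section{Interpreting the Corrected Flowchart}\label{sec:script}

We turn to Proposition \ref{prop:script}.
In this section, nodes, edges, and domains are those of $\A_{S,L+1}$, and we use the names ``threshold edge'' and ``sign edge'' for the copies.
We number the nodes.

For each node $p$ fix $Y_p \in \Gamma$ with $Y_p C_p \subseteq K_1$.
A vector $x$ at node $p$ is represented by the encoding of the counters $(S,L,p,0,\dots,0)$ and the vector $y = Y_p x$.
By \eqref{eq:encoding} this defines a matrix $Z_p \in \Gamma$ with $O(L)$ bits.
Every node is mapped to the start node of $\U_{S,L}$.

Suppose that $YD, Y'D \subseteq K_1$ for a cone $D$.
To \emph{pass from $Y$ to $Y'$ on $D$} means to apply the gates that Lemma \ref{lem:gates} provides for $Y'Y^{-1}$ and $YD$.
This turns $y = Yx$ into $Y'x$, and stays in $K_2$ if $x \in D$.
To \emph{pass back} means to apply the inverse gates in reverse order.

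For each test $p$ we choose a cone $D_p \subseteq C_p$ containing both outgoing domains, and a matrix $Y_p'$ with $Y_p' D_p \subseteq K_1$ whose row $1$ is a positive multiple of the tested form.
If the outgoing edges are not sign edges, they are not special.
Let $D_p$ be the convex hull of their domains and use Lemma \ref{lem:charts}(2).
These finitely many choices do not depend on $\omega$.
We now fix $\omega$ so small that $|y_1|/y_0 \in [2\omega,1/2]$ on the images of all these domains.

If the outgoing edges are sign edges, let $D_p = \Set{x \in K_\rho}{|x_1 - 4x_0| \leq x_0}$ and
\[
Y_p' x = (x_0,\ x_1 - 4x_0,\ m^{-j}x_2,\ \dots,\ m^{-j}x_{n-1}), \qquad m^j \geq \rho.
\]
By \eqref{eq:special domains} at level $L+1$, we have $|y_1|/y_0 \in T_{L+1/2}$ on the images of the two domains.
In both cases the ratio is interior to $T_L$.

For each edge $e$ let $D_e^* \supseteq D_e$ be the following cone, which does not depend on $(S,L)$.
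For threshold edges it is $K_\rho$, for sign edges it is $\Set{x \in K_\rho}{\omega x_0 \leq \ell_e(x) \leq x_0}$, and otherwise it is $D_e$.

We may assume that $M$ has one tape over the alphabet used by scripts.
Let $S$ be the index of the script that acts as follows on input $(S,L,p)$.
The script reads $S$ from its input, so this definition is not circular.
\begin{enumerate}
\item Abort if $M$ halts within $\log_2 L$ steps, or if $p$ is not the number of a node with an outgoing edge.
\item If $p$ is a test, pass from $Y_p$ to $Y_p'$ on $D_p$, ask for the sign, and pass back. Let $e \colon p \to q$ be the edge selected by the answer. If $p$ is not a test, let $e$ be its only outgoing edge.
\item If $\ell_e \neq 0$, apply gates that make $y_0$ a positive multiple of $\ell_e(x)$, and then pass back.
\item Pass from $Y_p$ to $Y_q A_e$ on $D_e^*$, and return $q$.
\end{enumerate}

Unless $e$ is a threshold edge, step 3 passes on $D_e^*$ to the matrix given by Lemma \ref{lem:charts}(1).
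For a threshold edge, write $\ell_e = \pm(x_i - \theta m^{-s}x_0)$ with $s \in \{S, L+1\}$.
Let $\delta$ multiply $x_i$ by $m$, and consider the fixed cones
\begin{align*}
C &= \Set{x \neq 0}{|x_j| \leq \rho x_0 \text{ for } j \notin \{0,i\},\ \pm x_i \geq -\rho x_0}, \\
C' &= \Set{x \in C}{\pm(x_i - \theta x_0) \geq x_0/200}.
\end{align*}
By \eqref{eq:special domains}, we have $\delta^j D_e \subseteq C$ for $0 \leq j \leq s$, and $\delta^s D_e \subseteq C'$.
The form $\pm(x_i - \theta x_0)$ is positive on $C'$.
By Lemma \ref{lem:charts}(1), choose $Y$ with $YC \subseteq K_1$, and $Y'$ with $Y'C' \subseteq K_1$ whose row $0$ is a positive multiple of this form.

Pass from $Y_p$ to $Y$ on $K_\rho$.
Then apply $s$ times the gates that pass from $Y$ to $Y\delta$ on $C \cap \delta^{-1}C$, and finally those that pass from $Y$ to $Y'$ on $C'$.
Now $y = Y'\delta^s x$, so $y_0$ is a positive multiple of $\ell_e(x)$.
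If $x \in D_e$, then $y$ has stayed in $K_2$.

The script stores $M$ and finitely many fixed words of gates in its finite control.
Apart from simulating $\log_2 L$ steps of $M$, it only counts to $S$ or $L+1$.
So it respects the resource bounds of the controller whenever $L \geq \max(S,L_0)$, for a suitable constant $L_0$, and its index is computable from $M$.

By Lemma \ref{lem:interpreter}(1) and (2), an $L^c$-feasible infinite path of $\U_{S,L}$ eventually consists of completed rounds of this script.
If $M$ halts within $\log_2 L$ steps, no round is completed.
This proves the first item of Proposition \ref{prop:script}.

Otherwise, the path of a round is determined by $p$ and the answer in step 2, that is, by the edge $e$.
Call this path $\hat e$.
The gates of the round multiply to $Y_q A_e Y_p^{-1}$, and the third counter changes from $p$ to $q$, which gives (S1).
Lemma \ref{lem:interpreter}(3) gives (S2).
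Two consecutive rounds fit into a segment of length $L^c$, so the second starts at the node returned by the first, which gives (S3).
Finally, if $Z_p x$ follows $\hat e$, then the \textsc{Check} in the middle of step 3 shows that $y \in K_3$ there.
Hence $y_0 > 0$ and $\ell_e(x) > 0$.
This proves Proposition \ref{prop:script} and completes the proof of Theorem \ref{thm:linear}.

\section{Robust Instances of the Affine Problem}\label{sec:affine}

To prove Theorem \ref{thm:affine}, multiply all update matrices of $\mathcal{I}_M$ by a large integer, and put $b_i = 0$ and $\eta_i = (1,\dots,1)^T$.
Compute a rational $\delta \in (0,\delta_M]$ such that every affine instance $(\widetilde A_i, \widetilde b_i, \widetilde B_i, \widetilde\eta_i)_i$ within distance $\delta$ satisfies
\[
\|\widetilde A_i^{-1}\| \leq 1/2 \qquad\text{and}\qquad \widetilde\eta_i \vgt \widetilde B_i z \quad\text{whenever } \norm{z} \leq \delta.
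\]
Theorem \ref{thm:linear} applies to its linear part $(\widetilde A_i,\widetilde B_i)_i$, since rescaling the updates does not affect the answer.
Each affine guard lies in $P(\widetilde B_i)$, so the affine instance is deterministic.

For any sequence $i_0,i_1,\dots$ of branches, the vectors
\[
z^{(t)} = -\sum_{s \geq t} \left(\widetilde A_{i_s} \cdots \widetilde A_{i_t}\right)^{-1}\widetilde b_{i_s}
\]
satisfy $z^{(t+1)} = \widetilde A_{i_t}z^{(t)} + \widetilde b_{i_t}$ and $\|z^{(t)}\| \leq \delta$.
If $(x^{(t)})_t$ is an infinite affine run along these branches, then $\widetilde B_{i_t}x^{(t)} \vgt \widetilde\eta_{i_t} \vgt \widetilde B_{i_t}z^{(t)}$.
So $(x^{(t)} - z^{(t)})_t$ is an infinite run of the linear part, and $M$ does not halt.

Conversely, suppose that $M$ does not halt.
The proof of Theorem \ref{thm:linear} gives an infinite run $(y^{(t)})_t$ of the linear part that stays in finitely many cones lying inside the open guards.
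Since the matrices are expanding, all entries of $\widetilde B_{i_t}y^{(t)}$ are bounded below by a positive constant.
For large $\lambda$, the sequence $(\lambda y^{(t)} + z^{(t)})_t$ is therefore an infinite affine run.

\section{On the Halting Sets of Decision Methods}\label{sec:halting sets}

It remains to deduce Theorem \ref{thm:halting sets}.
Let $\mathcal{B}_M$ be the ball provided by Theorem \ref{thm:linear} or Theorem \ref{thm:affine}.
For each item, we show that a counterexample would allow us to semidecide that $M$ does not halt.

Given an algorithm, let $U$ be the set of instances for which it answers ``trapped'' on some name.
Such an answer depends on finitely many boxes of the name, and is then given on some name of every point in their intersection.
So $U$ is a computably enumerable union of open rational boxes, and we can semidecide whether $U$ meets $\mathcal{B}_M$.

Suppose that the algorithm is sound and halts somewhere on every trapped ball.
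Then $U$ meets $\mathcal{B}_M$ exactly when $M$ does not halt.
This proves the first item.

Suppose instead that it answers correctly on all names of the instances in a dense set.
The open set $U \cap \mathcal{B}_M$ is non-empty exactly when it contains one of these instances, and this again happens exactly when $M$ does not halt.
This proves the second item.

Finally, a computably enumerable set of trapped rational instances that meets every trapped ball meets $\mathcal{B}_M$ exactly when $M$ does not halt.
This proves the third item.

\end{document}
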